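\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Sharp accuracy conditions for the stochastic multi-objective trust region method SMOP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SMOP, the trust region method with random models designed by Kreji\'c, Krklec Jerinki\'c and Rute\v{s}i\'c for multi-objective problems. It is known to reach Pareto criticality almost surely if the probabilities $p_k$ of inaccurate models are summable, the models are independent and the iterates are bounded. We determine how large $p_k$ may be. The condition $\sum_k p_k^2<\infty$ is sufficient, without independence or boundedness. It is also necessary: for every sequence that violates it, an admissible run on two convex quadratics fails almost surely. We then exhibit an admissible step, of proximal type, with which the same algorithm tolerates any constant failure probability below $1/\max\{2\gamma+2,\gamma^2+1\}$, where $\gamma$ is the radius expansion factor. This constant is sharp too. Both convergence theorems give almost sure square summability of the criticality measure. They also bound by $O(\varepsilon^{-2})$ the expected number of all iterations at which that measure exceeds $\varepsilon$.
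\end{abstract}

\section{Introduction}

Many decisions have to be judged by several conflicting criteria, which are often available only through sampling or simulation. The underlying problem is
\begin{equation}\label{mop}
\min_{x\in\R^n}\ (f_1(x),\dots,f_q(x))^T,
\end{equation}
with smooth and possibly nonconvex $f_i$. First order methods look for Pareto critical points, at which the objectives have no common descent direction. These points are the zeros of the marginal function $\omega$ of Fliege and Svaiter \cite{FS}. A deterministic trust region method driven by $\omega$ is given in \cite{VOS}.

One line of stochastic methods for \eqref{mop} starts from the stochastic multi-gradient method \cite{LV}. Its direction is biased, and the bias can destroy convergence \cite{ZHOU}. Recent rates for increasing and for adaptive batch sizes are found in \cite{LC} and \cite{YANG}. These results rely on unbiased gradient estimates with controlled variance. For finite sums, the additional sampling trust region method of \cite{ASMOP} drives $\omega$ to zero almost surely along a subsequence.

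A second line asks only that the models be accurate with some probability, and imposes no moment conditions on their errors. For $q=1$ a fixed probability is enough for almost sure convergence \cite{BSV,CMS} and for $O(\varepsilon^{-2})$ expected complexity \cite{BCMS}. The extension to an additive nonsmooth term in \cite{PROX} needs an extra assumption, which limits the expected increase of the objective at wrongly accepted steps. The necessity of probability conditions has been studied for scalar direct search in \cite{HZ}.

Kreji\'c, Krklec Jerinki\'c and Rute\v{s}i\'c \cite{SMOP} brought this second approach to \eqref{mop} with the method SMOP, and their paper is the closest to ours. They suppose that at iteration $k$ each of the $q$ models is fully linear with probability at least $\alpha_k$. Their main result \cite[Theorem 6]{SMOP} states that $\omega(X_k)\to0$ almost surely. Besides smoothness and a lower bound on an acceptance parameter $\Theta$, it requires that the accuracy events be conditionally independent, that the iterates be uniformly bounded, and that
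\begin{equation}\label{old}
\sum_{k=0}^\infty(1-\alpha_k^q)<\infty .
\end{equation}
By the Borel--Cantelli lemma, \eqref{old} allows only finitely many inaccurate models in a run, which is far more restrictive than the scalar theory.

The scalar argument does not carry over for a concrete reason. An accurate step of length $\delta$ is only guaranteed to decrease $\max_i f_i$ by about $\omega\delta$. An inaccurate one can increase it by about $\delta\max_i\|\nabla f_i\|$. For $q=1$ these amounts are comparable. For $q\ge2$ the individual gradients need not be small near a Pareto critical point.

\subsection{Contributions}

Let $p_k$ bound the conditional probability that at least one model is inaccurate at iteration $k$, so that $p_k=1-\alpha_k^q$ in the setting of \cite{SMOP}. We leave the algorithm unchanged and prove the following.

\begin{itemize}
\item For arbitrary admissible steps, \eqref{old} can be replaced by $\sum_kp_k^2<\infty$. Independence and bounded iterates are not needed, and the condition on $\Theta$ is weaker (Theorem \ref{mainA}).
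\item Square summability is the exact condition when $q\ge2$, even if all other hypotheses of \cite{SMOP} are kept (Theorem \ref{sharpA}). For monotone $p_k$, and without the boundedness hypothesis, it is also exact for the multi-gradient step used in the experiments of \cite{SMOP} (Theorem \ref{sharpMG}). In particular, no fixed accuracy probability below one guarantees convergence with that step.
\item Another admissible step, of the same cost, removes the obstruction. For large enough $\Theta$ it gives convergence whenever
\begin{equation}\label{pstar}
\limsup_{k\to\infty}p_k<p^*:=\frac{1}{\max\{2\gamma+2,\ \gamma^2+1\}}
\end{equation}
(Theorem \ref{mainB}). For the usual factor $\gamma=2$ we have $p^*=1/6$. The constant cannot be increased, even for $q=1$ (Theorem \ref{sharpB}).
\item In both convergence theorems the conclusion $\omega(X_k)\to0$ is strengthened to $\sum_k\omega(X_k)^2<\infty$, together with a complexity bound (Corollary \ref{rates}).
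\end{itemize}

Several tools are borrowed. The first Lyapunov function below is that of \cite{CMS,SMOP}. The proximal step is a truncation of the classical linearization, or prox-linear, step \cite{PSH}. Comparing this step with the exact proximal step is an idea found in \cite{DP}, and measuring progress by the Moreau envelope follows \cite{DD}. A Lyapunov function coupling the step size with the gradient norm appears in \cite{PS}.

\section{Preliminaries}

Norms are Euclidean, and $B(x,\delta)$ is a closed ball. The marginal function is
\begin{equation}\label{marginal}
\omega(x)=-\min_{\|d\|\le1}\max_i\langle\nabla f_i(x),d\rangle
=\min\big\{\|v\|: v\in\co\{\nabla f_1(x),\dots,\nabla f_q(x)\}\big\},
\end{equation}
where the second equality follows from the minimax theorem. A point $x$ is Pareto critical exactly when $\omega(x)=0$ \cite{FS}. Progress is measured by $\phi=\max_if_i$.

At iteration $k$ the method has an iterate $x_k$, a radius $\delta_k$, approximate functions $\tilde f_{k,i}$, approximate gradients $g_{k,i}$ and symmetric matrices $H_k^i$. They define the models
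\begin{equation}\label{models}
\tilde m_{k,i}(d)=\tilde f_{k,i}(x_k)+\langle g_{k,i},d\rangle+\tfrac12\langle d,H_k^id\rangle,
\qquad \tilde m_k=\max_i\tilde m_{k,i}.
\end{equation}
We also put
\[
\tilde\phi_k=\max_i\tilde f_{k,i},\qquad
\ell_k(d)=\max_i\{\tilde f_{k,i}(x_k)+\langle g_{k,i},d\rangle\},\qquad
\beta_k=1+\max_i\|H_k^i\|.
\]
Let $v_k$ be the element of least norm in $\co\{g_{k,1},\dots,g_{k,q}\}$. The approximate marginal function is $\omega_m(x_k)=\|v_k\|$.

\begin{definition}\cite{CSV}
The model $\tilde m_{k,i}$ is $(c_f,c_g)$ fully linear for $f_i$ on $B(x_k,\delta_k)$ if, whenever $\|d\|\le\delta_k$,
\[
|f_i(x_k+d)-\tilde m_{k,i}(d)|\le c_f\delta_k^2,\qquad
\|\nabla f_i(x_k+d)-\nabla\tilde m_{k,i}(d)\|\le c_g\delta_k .
\]
\end{definition}

\subsection{Stochastic framework}

The models are random, and we write $X_k,\Delta_k$ for the resulting random iterates and radii. Let $\{\F_k\}$ be any filtration such that $X_k$ and $\Delta_k$ are $\F_k$-measurable. Let $I_{k,i}$ be the event that the $i$-th model is $(c_f,c_g)$ fully linear on $B(X_k,\Delta_k)$, let $I_k=\bigcap_iI_{k,i}$, and let $\bar I_k$ be its complement. Our only probabilistic requirement is
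\begin{equation}\label{fail}
P(\bar I_k\mid\F_k)\le p_k,\qquad k=0,1,\dots,
\end{equation}
for deterministic numbers $p_k$.

If $P(I_{k,i}\mid\F_k)\ge\alpha_k$ for every $i$, then \eqref{fail} holds with $p_k=q(1-\alpha_k)$, however the models depend on each other. The JIPFL condition of \cite{SMOP} asks in addition that $I_{k,1},\dots,I_{k,q}$ be independent given $\F_k$, and then one can take $p_k=1-\alpha_k^q$. In either case $\sum_kp_k^2<\infty$ is equivalent to $\sum_k(1-\alpha_k)^2<\infty$.

\section{Algorithm}

We recall the method, writing $\gamma$ for the parameter $\gamma_2=1/\gamma_1$ of \cite{SMOP}.

\medskip
\noindent{\bf Algorithm 1.} \textit{(SMOP, \cite{SMOP})}
\begin{itemize}
\item[] Step 0. Choose $x_0\in\R^n$, $\Theta>0$, $0<\delta_0<\delta_{\max}$, $\eta_1\in(0,1)$ and $\gamma>1$. Set $k=0$.
\item[] Step 1. Build the models \eqref{models}.
\item[] Step 2. Choose $d_k\in B(0,\delta_k)$ with
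\begin{equation}\label{cauchy}
\tilde m_k(0)-\tilde m_k(d_k)\ge\tfrac12\,\omega_m(x_k)\min\{\delta_k,\omega_m(x_k)/\beta_k\}.
\end{equation}
\item[] Step 3. The iteration is successful if $\omega_m(x_k)>\Theta\delta_k$ and
\[
\rho_k:=\frac{\tilde\phi_k(x_k)-\tilde\phi_k(x_k+d_k)}{\tilde m_k(0)-\tilde m_k(d_k)}\ge\eta_1 .
\]
In that case $x_{k+1}=x_k+d_k$ and $\delta_{k+1}=\min\{\delta_{\max},\gamma\delta_k\}$. Otherwise $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/\gamma$.
\item[] Step 4. Increase $k$ by one and return to Step 1.
\end{itemize}

We call a step \emph{admissible} if it meets the requirements of Step 2. Such a step always exists \cite[Lemma 2]{SMOP}. If $\omega_m(x_k)\le\Theta\delta_k$, the step is rejected and its choice does not matter. For $\omega_m(x_k)>\Theta\delta_k$ we single out two choices. The \emph{multi-gradient step} is $d_k=-\delta_kv_k/\|v_k\|$. The \emph{proximal step} with parameter $\mu\in(0,\Theta]$ is
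\begin{equation}\label{prox}
d_k=\delta_k\frac{s_k}{\|s_k\|},\qquad
s_k=\argmin_{s\in\R^n}\Big\{\ell_k(s)+\frac\mu2\|s\|^2\Big\}.
\end{equation}
By duality $s_k=-\mu^{-1}\sum_i\lambda_ig_{k,i}$, where $\lambda$ minimizes
\[
\frac1{2\mu}\Big\|\sum_i\lambda_ig_{k,i}\Big\|^2-\sum_i\lambda_i\tilde f_{k,i}(x_k)
\]
over the unit simplex. This quadratic program differs from the one for $v_k$ only by a linear term.

\begin{lemma}\label{admissible}
Let $\Theta\ge\beta_k$ and $\omega_m(x_k)>\Theta\delta_k$. Then $\|s_k\|>\Theta\delta_k/\mu$, and both steps are admissible.
\end{lemma}
\begin{proof}
Optimality in \eqref{prox} gives $-\mu s_k\in\partial\ell_k(s_k)\subseteq\co\{g_{k,1},\dots,g_{k,q}\}$. Hence $\mu\|s_k\|\ge\omega_m(x_k)>\Theta\delta_k\ge\mu\delta_k$. The subgradient inequality gives $\ell_k(s_k)\le\ell_k(0)-\mu\|s_k\|^2$. Since $d_k$ lies between $0$ and $s_k$, convexity yields $\ell_k(d_k)\le\ell_k(0)-\mu\|s_k\|\delta_k$, and so
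\[
\ell_k(d_k)\le\ell_k(0)-\omega_m(x_k)\delta_k .
\]
The multi-gradient step satisfies the same inequality, because $\langle g_{k,i},v_k\rangle\ge\|v_k\|^2$ for all $i$. Now \eqref{cauchy} follows from $\tilde m_k(0)=\ell_k(0)$, $\tilde m_k(d_k)\le\ell_k(d_k)+\frac12\beta_k\delta_k^2$ and $\beta_k\delta_k<\omega_m(x_k)$.
\end{proof}

\section{Convergence analysis}

After stating the assumptions, we collect the consequences of full linearity in Lemma \ref{basic}. Lemma \ref{transfer} then reduces both main results to the bound $\sum_kE(\Delta_k^2)<\infty$. Theorem \ref{mainA} establishes this bound for arbitrary steps. Lemmas \ref{moreau} and \ref{angle} describe the proximal step and lead to Theorem \ref{mainB}.

\begin{assumption}\label{A1}
Each $f_i$ has a $c_h$-Lipschitz gradient, $c_h>0$, and $f_i\ge f_{\rm low}$ for some $f_{\rm low}\in\R$.
\end{assumption}
\begin{assumption}\label{A2}
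There is a constant $c_b$ with $\beta_k\le c_b$ for all $k$.
\end{assumption}
\begin{assumption}\label{A3}
Each $\tilde f_{k,i}$ has an $L$-Lipschitz gradient, and $\|\nabla\tilde f_{k,i}(x_k)-g_{k,i}\|\le c_a\delta_k$.
\end{assumption}
\begin{assumption}\label{A4}
The models satisfy \eqref{fail}.
\end{assumption}

All four follow from the hypotheses of \cite{SMOP}. Assumption \ref{A3} relates $g_{k,i}$ to $\tilde f_{k,i}$ only, so on $\bar I_k$ the errors in the values and gradients may be arbitrarily large.

By \eqref{marginal} and A\ref{A1}, the function $\omega$ is $c_h$-Lipschitz. Since $\|X_k-x_0\|\le k\delta_{\max}$ and $\gamma^{-k}\delta_0\le\Delta_k\le\delta_{\max}$, all Lyapunov functions below are integrable. We denote by $S_k$ the event that iteration $k$ is successful, and we set
\[
\Theta_1=\frac{2c_a+L+c_b}{1-\eta_1}.
\]

The first lemma is essentially contained in \cite[Lemmas 4--6]{SMOP}.

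\begin{lemma}\label{basic}
Let A\ref{A1}--A\ref{A3} hold.
\begin{itemize}
\item[a)] On $I_k$ we have $|\omega(x_k)-\omega_m(x_k)|\le c_g\delta_k$ and
\begin{align}
|\phi(x_k+d)-\tilde m_k(d)|&\le c_f\delta_k^2 &&\text{for }\|d\|\le\delta_k,\label{errm}\\
|\phi(x_k+s)-\ell_k(s)|&\le c_f\delta_k^2+c_g\delta_k\|s\|+\tfrac{c_h}2\|s\|^2 &&\text{for }s\in\R^n.\label{errl}
\end{align}
\item[b)] Every iteration with $\omega_m(x_k)>\max\{\Theta,\Theta_1\}\delta_k$ is successful.
\end{itemize}
\end{lemma}
\begin{proof}
We use $|\max_ia_i-\max_ib_i|\le\max_i|a_i-b_i|$ throughout.

a) Corresponding convex combinations of the $g_{k,i}$ and of the $\nabla f_i(x_k)$ differ by at most $c_g\delta_k$, which gives the first claim. Full linearity gives \eqref{errm}. Full linearity at $d=0$ and Taylor's inequality for $f_i$ give \eqref{errl}.

b) Since $\Theta_1\ge c_b$, the left side of \eqref{cauchy} is at least $\frac12\omega_m(x_k)\delta_k$. By A\ref{A2} and A\ref{A3},
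\[
|\tilde\phi_k(x_k+d_k)-\tilde m_k(d_k)|\le\tfrac12(2c_a+L+c_b)\delta_k^2 .
\]
As $\tilde\phi_k(x_k)=\tilde m_k(0)$, we obtain $|\rho_k-1|\le(2c_a+L+c_b)\delta_k/\omega_m(x_k)<1-\eta_1$.
\end{proof}

\begin{lemma}\label{transfer}
Let A\ref{A1}--A\ref{A4} hold, with $p_k\le1/(2\gamma+2)$ for all $k\ge k_0$. If $\sum_kE(\Delta_k^2)<\infty$, then
\begin{equation}\label{goal}
\sum_{k=0}^\infty E\big(\min\{\omega(X_k)^2,1\}\big)<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Put $W_k=\min\{\omega(X_k),1\}$ and $U_k=W_k^3/\Delta_k$. Choose $\tau>0$ such that $\theta:=(1+\tau)^3\frac{\gamma+1}{2\gamma}<1$, and let
\[
\Lambda=\max\{c_g+\Theta,\ c_g+\Theta_1,\ \gamma/\delta_{\max},\ c_h/\tau\}.
\]
In every iteration $W_{k+1}\le W_k+c_h\Delta_k$ and $\Delta_{k+1}\ge\Delta_k/\gamma$. We consider two $\F_k$-measurable cases.

If $W_k\le\Lambda\Delta_k$, then $U_{k+1}\le C\Delta_k^2$ with $C=\gamma(\Lambda+c_h)^3$.

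If $W_k>\Lambda\Delta_k$, then $W_{k+1}\le(1+\tau)W_k$ and $\gamma\Delta_k<\delta_{\max}$. On $I_k$ the iteration is successful by Lemma \ref{basic}, so $\Delta_{k+1}=\gamma\Delta_k$. For $k\ge k_0$ this gives
\[
E(U_{k+1}\mid\F_k)\le(1+\tau)^3\big(\gamma^{-1}+p_k(\gamma-\gamma^{-1})\big)U_k\le\theta U_k .
\]

Hence $E(U_{k+1})\le\theta E(U_k)+CE(\Delta_k^2)$ for $k\ge k_0$. Summation yields, for every $K$,
\[
(1-\theta)\sum_{k=k_0}^{K}E(U_k)\le E(U_{k_0})+C\sum_{k=k_0}^\infty E(\Delta_k^2).
\]
The claim follows from $W_k^2\le U_k+\Delta_k^2$.
\end{proof}

We can now prove the first main result. Its condition on $\Theta$ is implied by $\Theta\ge\max\{c_b,5c_f\}$, which is part of the condition in \cite{SMOP}.

\begin{theorem}\label{mainA}
Let A\ref{A1}--A\ref{A4} hold, let $\Theta\min\{1,\Theta/c_b\}>4c_f$, and suppose that
\[
\sum_{k=0}^\infty p_k^2<\infty .
\]
Then \eqref{goal} holds for every choice of admissible steps. In particular, $\omega(X_k)\to0$ almost surely.
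\end{theorem}
\begin{proof}
Let $c_0=\frac12\Theta\min\{1,\Theta/c_b\}-2c_f>0$. On $I_k\cap S_k$, inequalities \eqref{cauchy} and \eqref{errm} give $\phi(X_{k+1})\le\phi(X_k)-c_0\Delta_k^2$. Define
\[
\Psi_k=\phi(X_k)-f_{\rm low}+\nu\Delta_k^2,\qquad
\nu=\frac{c_0}{\gamma^2-\gamma^{-2}},\qquad c_1=\nu(1-\gamma^{-2}).
\]
Since $-c_0+\nu(\gamma^2-1)=-c_1$, we have
\begin{equation}\label{good}
\Psi_{k+1}-\Psi_k\le-c_1\Delta_k^2\quad\text{on }I_k,
\end{equation}
whether or not the iteration is successful.

Next we bound the possible increase. Taylor's inequality at the point $x-\nabla f_i(x)/c_h$ gives
\[
\|\nabla f_i(x)\|^2\le2c_h(f_i(x)-f_{\rm low})\le2c_h(\phi(x)-f_{\rm low}).
\]
Using also $\Delta_k\le\sqrt{\Psi_k/\nu}$, we find in every iteration
\begin{equation}\label{bad}
\Psi_{k+1}-\Psi_k+c_1\Delta_k^2
\le\sqrt{2c_h\Psi_k}\,\Delta_k+\big(\tfrac{c_h}2+\nu\gamma^2+c_1\big)\Delta_k^2
\le c_2\sqrt{\Psi_k}\,\Delta_k,
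\end{equation}
where $c_2=\sqrt{2c_h}+(c_h/2+\nu\gamma^2+c_1)/\sqrt\nu$. From \eqref{good}, \eqref{bad} and Young's inequality,
\[
E(\Psi_{k+1}\mid\F_k)\le\Psi_k-c_1\Delta_k^2+c_2p_k\sqrt{\Psi_k}\,\Delta_k
\le(1+c_3p_k^2)\Psi_k-\tfrac{c_1}2\Delta_k^2,
\]
with $c_3=c_2^2/(2c_1)$. Take expectations, divide by $\prod_{j\le k}(1+c_3p_j^2)$ and sum over $k$. Since $\Psi_k\ge0$, this gives
\[
\sum_{k=0}^\infty E(\Delta_k^2)\le\frac{2\Psi_0}{c_1}\exp\Big(c_3\sum_{k=0}^\infty p_k^2\Big)<\infty .
\]
As $p_k\to0$, Lemma \ref{transfer} applies.
\end{proof}

To allow a constant failure probability, we need a measure of progress for which the loss from a wrong step is comparable to the gain from a correct one. For $\mu\ge2c_h$ consider the Moreau envelope
\[
\phi_\mu(x)=\min_{s\in\R^n}\Big\{\phi(x+s)+\frac\mu2\|s\|^2\Big\}\ge f_{\rm low}.
\]
The function $\phi+\frac{c_h}2\|\cdot\|^2$ is convex, so the minimized function is $(\mu-c_h)$-strongly convex. We denote its minimizer by $s^*(x)$. The following two properties are standard.

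\begin{lemma}\label{moreau}
Let A\ref{A1} hold and $\mu\ge2c_h$. Then $s^*$ is $1$-Lipschitz, and for all $x,d$,
\[
\phi_\mu(x+d)\le\phi_\mu(x)-\mu\langle s^*(x),d\rangle+\tfrac\mu2\|d\|^2 .
\]
\end{lemma}
\begin{proof}
For the inequality, insert $s=s^*(x)-d$ in the definition of $\phi_\mu(x+d)$. Next, $c_h(x+s^*(x))-\mu s^*(x)$ is a subgradient of $\phi+\frac{c_h}2\|\cdot\|^2$ at $x+s^*(x)$. With $w=x-x'$ and $v=s^*(x)-s^*(x')$, monotonicity of the subdifferential gives
\[
\mu\langle v,w+v\rangle\le c_h\|w+v\|^2\le\tfrac\mu2\|w+v\|^2 .
\]
Expanding both sides yields $\|v\|\le\|w\|$.
\end{proof}

From now on $s_k^*=s^*(X_k)$ and $b_k=\|s_k^*\|$. Both are $\F_k$-measurable.

\begin{lemma}\label{angle}
Let A\ref{A1}--A\ref{A3} hold, let $R\ge8$, and use the proximal step with
\begin{equation}\label{params}
\mu\ge R(c_f+c_g+c_h),\qquad\Theta\ge\max\{c_b,R\mu\}.
\end{equation}
Then on $I_k\cap S_k$,
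\[
\langle s_k^*,d_k\rangle\ge(1-4/R)\,b_k\Delta_k
\qquad\text{and}\qquad\Delta_k\le4b_k/R .
\]
\end{lemma}
\begin{proof}
Let $a=\|s_k\|$. By Lemma \ref{admissible}, $a>R\Delta_k$. The points $s_k$ and $s_k^*$ minimize functions that are strongly convex with moduli $\mu$ and $\mu-c_h$, and whose difference is bounded by \eqref{errl}. Adding the two quadratic growth inequalities gives
\begin{align*}
\big(\mu-\tfrac{c_h}2\big)\|s_k-s_k^*\|^2
&\le2c_f\Delta_k^2+c_g\Delta_k(a+b_k)+\tfrac{c_h}2(a^2+b_k^2)\\
&\le2(c_f+c_g+c_h)(a^2+b_k^2).
\end{align*}
Hence $\|s_k-s_k^*\|^2\le\frac4R(a^2+b_k^2)$, that is,
\[
2\langle s_k,s_k^*\rangle\ge(1-4/R)(a^2+b_k^2).
\]
The first claim follows from $a^2+b_k^2\ge2ab_k$ and $d_k=\Delta_ks_k/a$. The same inequality gives $2ab_k\ge a^2/2$, so $b_k\ge a/4\ge R\Delta_k/4$.
\end{proof}

\begin{theorem}\label{mainB}
Let $0\le p<p^*$, with $p^*$ as in \eqref{pstar}. There is a constant $R$, depending only on $p$ and $\gamma$, with the following property. Suppose that A\ref{A1}--A\ref{A4} hold with $p_k\le p$ for all large $k$, and that SMOP uses the proximal step with parameters \eqref{params}. Then \eqref{goal} holds. In particular, $\omega(X_k)\to0$ almost surely.
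\end{theorem}
\begin{proof}
Let $c_\gamma=\gamma/(\gamma^2-1)$, so that
\begin{equation}\label{cgamma}
c_\gamma(1-\gamma^{-1})=\frac1{\gamma+1},\qquad c_\gamma(\gamma-1)=1-\frac1{\gamma+1}.
\end{equation}
Put $c_4=\frac12+\gamma c_\gamma$ and
\begin{gather*}
\kappa=\frac1{\gamma+1}-2p,\qquad
A=\frac{1+c_4}{(1-\gamma^{-2})\big(1-p(\gamma^2+1)\big)},\\
B=c_4+A(\gamma^2-\gamma^{-2}),\qquad R=\frac{4(1+B)}{\kappa}.
\end{gather*}
These numbers are positive because $p<p^*$, and $R\ge8$ because $\kappa<1/2$. Our Lyapunov function is
\[
V_k=\frac{\phi_\mu(X_k)-f_{\rm low}}{\mu}+c_\gamma b_k\Delta_k+A\Delta_k^2\ge0 .
\]
In an unsuccessful iteration only the radius changes. In a successful one we use the inequality of Lemma \ref{moreau}, together with $b_{k+1}\le b_k+\Delta_k$ and $\Delta_{k+1}\le\gamma\Delta_k$. By \eqref{cgamma}, both cases are covered by
\[
V_{k+1}-V_k\le-\frac{b_k\Delta_k}{\gamma+1}-A(1-\gamma^{-2})\Delta_k^2
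+\one_{S_k}\big(b_k\Delta_k-\langle s_k^*,d_k\rangle+B\Delta_k^2\big).
\]
The last bracket never exceeds $2b_k\Delta_k+B\Delta_k^2$. On $I_k\cap S_k$, Lemma \ref{angle} bounds it by $\frac4R(1+B)b_k\Delta_k=\kappa b_k\Delta_k$. Therefore, for all large $k$,
\[
E(V_{k+1}-V_k\mid\F_k)\le\Big(\kappa+2p-\frac1{\gamma+1}\Big)b_k\Delta_k
+\big(pB-A(1-\gamma^{-2})\big)\Delta_k^2 .
\]
The first coefficient is zero. Since $\gamma^2-\gamma^{-2}=(1-\gamma^{-2})(\gamma^2+1)$, the second equals $pc_4-(1+c_4)\le-1$. Thus $\sum_kE(\Delta_k^2)<\infty$, and Lemma \ref{transfer} applies.
\end{proof}

\begin{corollary}\label{rates}
Under the hypotheses of Theorem \ref{mainA} or Theorem \ref{mainB}, almost surely
\[
\sum_{k=0}^\infty\omega(X_k)^2<\infty\qquad\text{and}\qquad\min_{k\le K}\omega(X_k)=o(K^{-1/2}).
\]
Moreover, there is a constant $C$ such that $E\big(\#\{k:\omega(X_k)>\varepsilon\}\big)\le C\varepsilon^{-2}$ for all $\varepsilon\in(0,1]$.
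\end{corollary}
\begin{proof}
By \eqref{goal}, the series $\sum_k\min\{\omega(X_k)^2,1\}$ converges almost surely. The truncation is then active only finitely often, which gives the first claim. The second follows from $\frac K2\min_{k\le K}\omega(X_k)^2\le\sum_{k\ge K/2}\omega(X_k)^2$. The last follows by applying Markov's inequality to each term of \eqref{goal}.
\end{proof}

\section{Sharpness results}

\subsection{Common configuration}

In this section $\gamma,\eta_1,\delta_0,\delta_{\max}$ are arbitrary and fixed, and we write random quantities in lower case. All examples use $H_k^i=0$ and $g_{k,i}=\nabla\tilde f_{k,i}(x_k)$. All true and approximate functions are $C^2$ with Hessians of norm at most $4$, and the true functions are bounded below. Thus A\ref{A1}--A\ref{A3} hold with $c_h=L=4$ and $c_a=c_b=1$. A model with $\tilde f_{k,i}=f_i$ is $(2,4)$ fully linear.

We take any $\Theta\ge\Theta_1=7/(1-\eta_1)$. By Lemma \ref{basic}, an iteration is then successful if and only if $\omega_m(x_k)>\Theta\delta_k$. The constants above do not depend on $\Theta$. Hence the lower bounds on $\Theta$ in Section 4 and in \cite{SMOP} are all met once $\Theta$ is large.

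Let $\xi_k\in\{0,1\}$ be independent with $P(\xi_k=1)=p_k$. An iteration is either \emph{exact}, meaning that $\tilde f_{k,i}=f_i$ for all $i$, or \emph{faulty}, meaning that one function is replaced. It can be faulty only if $\xi_k=1$, and the index at risk is determined by $x_0,\dots,x_k$. So A\ref{A4} holds for the natural filtration. The other models are fully linear with conditional probability one, so the JIPFL condition also holds, with $\alpha_k=1-p_k$.

We need two auxiliary constructions.

\begin{lemma}\label{sequence}
Let $p_k\in[0,1]$, $\sum_kp_k^2=\infty$ and $\lambda>1$. There are numbers $\epsilon_k>0$ such that
\[
\sum_k\epsilon_k^2<1,\qquad\epsilon_{k+1}\le\lambda\epsilon_k,\qquad\sum_k\xi_k\epsilon_k=\infty\ \text{ a.s.}
\]
They are nonincreasing if the $p_k$ are.
\end{lemma}
\begin{proof}
Let $\Sigma_k=1+\sum_{j\le k}p_j^2$, $\Sigma_{-1}=1$ and $a_k=p_k/\Sigma_k$. Then $a_k^2\le1/\Sigma_{k-1}-1/\Sigma_k$, so $\sum_ka_k^2\le1$. By the Abel--Dini theorem, $\sum_kp_ka_k=\sum_k(\Sigma_k-\Sigma_{k-1})/\Sigma_k=\infty$. Set
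\[
\epsilon_k=\tfrac12(1-\lambda^{-1})\sum_{j\ge0}\lambda^{-j}a_{k+j}.
\]
This sequence is positive, has $\ell^2$ norm at most $1/2$, satisfies $\epsilon_{k+1}\le\lambda\epsilon_k$, and inherits monotonicity from $p_k$. Finally $\sum_kp_k\epsilon_k=\infty$, whence
\[
E\exp\Big(-\sum_k\xi_k\epsilon_k\Big)=\prod_k\big(1-p_k(1-e^{-\epsilon_k})\big)=0. \qedhere
\]
\end{proof}

\begin{lemma}\label{slope}
Let $\epsilon_k>0$ be nonincreasing, with $\sum_k\epsilon_k^2<\infty=\sum_k\epsilon_k$. There is a nonnegative $h\in C^2(\R)$, with $h'<0$ and $0\le h''\le2$, that has the following property. Suppose that in a run of SMOP a coordinate $z_k$ satisfies $z_0=0$ and $z_{k+1}\le z_k+\frac12|h'(z_k)|$, and that $\Theta\delta_k\ge|h'(z_k)|$ in every unsuccessful iteration. Then
\[
\delta_k\ge\min\{\delta_0/\epsilon_0,\ 1/(\gamma\Theta)\}\,\epsilon_k\quad\text{for all }k.
\]
\end{lemma}
\begin{proof}
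Let $\zeta_k=\sum_{j<k}\epsilon_j$. Define $w=\epsilon_0$ on $(-\infty,0]$ and
\[
w(\zeta_k+t\epsilon_k)=\epsilon_k-(\epsilon_k-\epsilon_{k+1})(3t^2-2t^3),\qquad t\in[0,1].
\]
Then $w\in C^1(\R)$, $w>0$, $-\frac32\le w'\le0$ and $\int_0^\infty w\le\sum_k\epsilon_k^2$. Put $h(z)=\int_z^\infty w$. The map $z\mapsto z+w(z)/2$ is increasing and sends $\zeta_k$ below $\zeta_{k+1}$. By induction $z_k\le\zeta_k$, so $|h'(z_k)|\ge\epsilon_k$. An unsuccessful iteration therefore gives $\delta_{k+1}\ge\epsilon_k/(\gamma\Theta)$, and a successful one gives $\delta_{k+1}\ge\delta_k$. A second induction completes the proof.
\end{proof}

\subsection{Necessity of square summability}

\begin{theorem}\label{sharpA}
Let $q\ge2$, $\Theta\ge\Theta_1$, and let $p_k\in[0,1]$ be any sequence with $\sum_kp_k^2=\infty$. There are strongly convex quadratics $f_1,\dots,f_q$ on $\R^2$, models as in Section 5.1 and admissible steps, such that the iterates are uniformly bounded and
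\[
\limsup_{k\to\infty}\omega(x_k)\ge1\quad\text{a.s.}
\]
\end{theorem}

Together with Theorem \ref{mainA}, this identifies the exact replacement for \eqref{old}. For $q\ge2$, the other hypotheses of \cite[Theorem 6]{SMOP} guarantee its conclusion if and only if $\sum_k(1-\alpha_k)^2<\infty$.

The run below alternates between two regimes. In the first it stays near the Pareto set while faulty steps slowly raise $\phi$. In the second it spends this increase on admissible steps that lead away from the Pareto set.

\begin{proof}
Write $x=(y,z)$. Let $D=1+\delta_{\max}$, $M=(16+\Theta)D^2$, $x_0=(1,1)$ and
\[
f_1=\tfrac12(y+M)^2+\tfrac12z^2,\qquad f_2=\dots=f_q=\tfrac12(y-M)^2+\tfrac12z^2 .
\]
On $(0,D]^2$ we have $\omega(x)=z$. Put
\[
\underline t=\min\{\delta_0/D,\ 1/(\gamma\Theta),\ 2(\gamma-1)\},\qquad\bar t=\max\{\delta_0,2\gamma\}.
\]
Choose an integer $T\ge1$ with $\gamma^T>\bar t/\underline t$. Take $\epsilon_k$ from Lemma \ref{sequence} with $\lambda=(1+\underline t/2)^{1/T}$.

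Call iteration $k$ \emph{spending} if $z_k<1$ and either $y_k\ge1$ or iteration $k-1$ was spending. Otherwise call it \emph{saving}. Consider the following recursion, with the radius updated as in SMOP.
\begin{itemize}
\item A saving iteration with $z_k<1$ and $\xi_k=1$ is faulty, with $\tilde f_{k,1}=f_2$. It is successful, with step $d_k=(\frac34,\frac12)\delta_k$.
\item Every other iteration is exact. It is successful if and only if $z_k>\Theta\delta_k$, and then $d_k=(-2z_k/M,\pm\frac12)\delta_k$. The sign is plus if the iteration is spending or $z_k\le\epsilon_k$, and minus otherwise.
\end{itemize}

a) \emph{The recursion stays in $(0,D]^2$.} Each coordinate increases only when it is below $1$, so $y_k,z_k\le D$. Also $z_{k+1}\ge z_k/2>0$. It remains to bound $y_k$ from below.

In a spending iteration $y_k-y_{k+1}\le\frac2M(z_{k+1}^2-z_k^2)$. A maximal block of spending iterations starts with $y\ge1$. Hence $y\ge1-2D^2/M$ during the block and at its end.

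For successful saving iterations consider $N_k=y_k-4z_k^2/M$.
\begin{itemize}
\item An exact step with the minus sign has $z_k^2-z_{k+1}^2\ge z_k\delta_k/2$, so $N_{k+1}\ge N_k$.
\item An exact step with the plus sign has $\delta_k\le z_k\le\epsilon_k$, so $N_{k+1}\ge N_k-7\epsilon_k^2/M$.
\item A faulty step has $z_{k+1}^2-z_k^2\le D\delta_k$, so $N_{k+1}\ge N_k+\delta_k/2$.
\end{itemize}
Thus, if iterations $j,\dots,k-1$ are all saving,
\begin{equation}\label{saving}
y_k\ge y_j-\frac{4D^2+7}{M}+\frac12\sum_{j\le i<k,\ i\text{ faulty}}\delta_i .
\end{equation}
A maximal saving block starts at $k=0$ or at the end of a spending block. Therefore $y_k\ge1-13D^2/M>0$ for all $k$.

b) \emph{The recursion is a run of SMOP.} All prescribed steps have norm at most $\delta_k$. In an exact iteration $\omega_m(x_k)=z_k$, so success is decided as in SMOP. If it is successful, $\tilde m_{k,1}-\tilde m_{k,2}$ equals $2My_k>0$ at $d=0$ and $2My_{k+1}>0$ at $d=d_k$. Hence
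\[
\tilde m_k(0)-\tilde m_k(d_k)=-\langle\nabla f_1(x_k),d_k\rangle\ge\tfrac32z_k\delta_k,
\]
and the step is admissible.

In a faulty iteration all models coincide and have gradient $(y_k-M,z_k)$, where $M-y_k>\max\{4z_k,\Theta\delta_{\max}\}$. So $\omega_m(x_k)>\Theta\delta_k$, and the model decrease is
\[
\big(\tfrac34(M-y_k)-\tfrac12z_k\big)\delta_k\ge\tfrac12(M-y_k+z_k)\delta_k\ge\tfrac12\omega_m(x_k)\delta_k .
\]

c) \emph{The radius is at least a constant multiple of $\epsilon_k$.} We first show by induction that $t_k=\delta_k/z_k$ lies in $[\underline t,\bar t\,]$. An unsuccessful iteration has $t_k\ge1/\Theta$ and $t_{k+1}=t_k/\gamma$. A successful one has $z_{k+1}\ge\delta_k/2$, so $t_{k+1}\le2\gamma$. It also has
\[
t_{k+1}\ge\min\Big\{\frac{\delta_{\max}}D,\frac{\gamma t_k}{1+t_k/2}\Big\}
\ge\min\Big\{\frac{\delta_{\max}}D,\ t_k,\ 2(\gamma-1)\Big\}.
\]
This proves the bounds on $t_k$.

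By the choice of $T$, any $T$ consecutive iterations contain a successful one. A successful iteration that does not decrease $z$ multiplies it by at least $\lambda^T$. Consequently
\begin{equation}\label{growth}
z_k\ge\lambda^{k-j-T}z_j\quad\text{if $z$ does not decrease in iterations }j,\dots,k-1.
\end{equation}
Suppose that $z_k\le\epsilon_k$, and let $j<k$ be the last index with $z_j>\epsilon_j$. It exists since $z_0=1>\epsilon_0$. Applying \eqref{growth} from $j+1$ gives
\[
z_k\ge\tfrac12\lambda^{k-j-1-T}\epsilon_j\ge\tfrac12\lambda^{-T-1}\epsilon_k .
\]
So $\delta_k\ge\frac12\underline t\lambda^{-T-1}\epsilon_k$ for every $k$, and $\sum_k\xi_k\delta_k=\infty$ almost surely.

d) \emph{On this event $z_k\ge1$ infinitely often.} Suppose that $z_k<1$ for all $k\ge j$. If some iteration $k\ge j$ is spending, so are all later ones, and \eqref{growth} gives $z_k\to\infty$. Otherwise all iterations $k\ge j$ are saving, those with $\xi_k=1$ are faulty, and \eqref{saving} gives $y_k\to\infty$. Both conclusions contradict a).
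\end{proof}

\subsection{The multi-gradient step}

The steps in Theorem \ref{sharpA} were chosen to be unfavorable. The next result shows that the standard step has the same threshold under A\ref{A1}--A\ref{A4}. Here faulty steps drive the iterates around a hysteresis loop, as in the Prandtl--Tomlinson model of friction. The example is nonconvex, and we do not claim that its iterates are bounded.

\begin{theorem}\label{sharpMG}
Let $\Theta\ge\Theta_1$, and let $p_k\in[0,1]$ be nonincreasing with $\sum_kp_k^2=\infty$. There are two objectives on $\R^3$ and models as in Section 5.1 such that SMOP with the multi-gradient step satisfies $\limsup_k\omega(x_k)>0$ almost surely.
\end{theorem}
\begin{proof}
Take $\epsilon_k$ from Lemma \ref{sequence} with $\lambda=2$, and $h$ from Lemma \ref{slope}. Let $D=6+\delta_{\max}$, $G=2\Theta\delta_{\max}$ and $M=3D+G$. Write $x=(y,u,z)$, start at $x_0=0$, and define
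\[
f_{1,2}(x)=\tfrac12(y\pm M)^2+\tfrac12(u-y)^2+2\cos u+h(z).
\]
With $\psi(u)=u-2\sin u$ we have
\[
\nabla f_{1,2}(x)=\big(2y-u\pm M,\ \psi(u)-y,\ h'(z)\big).
\]
Define signs by $\sigma_0=1$ and, for $k\ge1$, by $\sigma_k=-1$ if $y_k\ge4$, $\sigma_k=1$ if $y_k\le-4$, and $\sigma_k=\sigma_{k-1}$ otherwise. Iteration $k$ is faulty whenever $\xi_k=1$. In that case $f_1$ is replaced by $-Gy$ if $\sigma_k=1$, and $f_2$ is replaced by $Gy$ if $\sigma_k=-1$.

Suppose that $|y_k|\le D-2$ and $|u_k|\le D$. Then $\partial_yf_1(x_k)\ge G$ and $\partial_yf_2(x_k)\le-G$. Hence the least norm element of $\co\{\nabla f_1(x_k),\nabla f_2(x_k)\}$ is $(0,\psi(u_k)-y_k,h'(z_k))$. A successful exact iteration thus leaves $y$ unchanged and gives, with $t=\delta_k/\omega(x_k)<1/2$,
\[
u_{k+1}=(1-t)u_k+t(y_k+2\sin u_k),\qquad z_{k+1}=z_k+t|h'(z_k)| .
\]
In a faulty iteration $v_k=(-\sigma_kG,0,0)$, so the iteration is successful and $d_k=(\sigma_k\delta_k,0,0)$. The bounds on $y$ and $u$ are preserved in all cases, so they hold for every $k$.

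Unsuccessful iterations are exact and satisfy $\Theta\delta_k\ge\omega(x_k)\ge|h'(z_k)|$. Lemmas \ref{sequence} and \ref{slope} now give $\sum_k\xi_k\delta_k=\infty$ almost surely. Fix such a path. Since $y_k$ is bounded, $\sigma_k$ changes infinitely often. So there are arbitrarily late index intervals $[j,j']$ on which $y_k$ is nondecreasing, with $y_j\le-4$ and $y_{j'}\ge4$.

Assume that $\omega(x_k)\to0$. Then $\psi(u_k)-y_k\to0$ and $u_{k+1}-u_k\to0$. For late intervals, the bound $|u_k-y_k|\le2+\omega(x_k)<3$ gives $u_j<-1$ and $u_{j'}>1$. Let $k\le k'$ be the first indices in the interval with $u_k\ge-1$ and $u_{k'}\ge1$. As $j\to\infty$,
\[
y_k\to\psi(-1)=2\sin1-1>0,\qquad y_{k'}\to\psi(1)<0 .
\]
This contradicts $y_k\le y_{k'}$.
\end{proof}

\subsection{The constant $p^*$}

For $q=1$ the proximal step equals the multi-gradient step, whatever $\mu$ is. The following scalar examples therefore show that Theorem \ref{mainB} fails for every $p>p^*$. Repeating the objective and its model $q$ times gives the same conclusion under A\ref{A1}--A\ref{A4} for any $q$.

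\begin{theorem}\label{sharpB}
Let $p>p^*$. For every sufficiently large $\Theta$ there are a convex objective and models as in Section 5.1, with $p_k\le p$, such that SMOP with the proximal step satisfies $\limsup_k\omega(x_k)>0$ almost surely.
\end{theorem}
\begin{proof}
Both examples below have a first coordinate $y$ with $\omega(x)\ge|y|$. Iteration $k$ is faulty whenever $\xi_k=1$, and the objective is then replaced by $-2\Theta\delta_{\max}\,y$. Such an iteration is successful and adds $\delta_k$ to $y$. A successful exact iteration has $\delta_k<\omega(x_k)$. So in every iteration
\[
\delta_{k+1}\le\max\big\{\delta_k/\gamma,\ \gamma(\omega(x_k)+\omega(x_{k+1}))\big\},
\]
and therefore
\begin{equation}\label{implies}
\omega(x_k)\to0\quad\Longrightarrow\quad\delta_k\to0 .
\end{equation}
Let $m(r)=p\gamma^r+(1-p)\gamma^{-r}$. For $r>0$, the number $m(r)-1$ has the sign of $p-1/(\gamma^r+1)$. At least one of the following two cases applies.

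a) \emph{The case $p>1/(2\gamma+2)$.} Decreasing $p$ if necessary, assume that $p<1/(\gamma+1)$, and take $p_k=p$. Fix $r\in(1,2)$ with $m(r)<1$. Let $f(y)=y^2/2$, $y_0=\delta_0$ and $t_k=\delta_k/y_k$. There are three kinds of iterations:
\begin{itemize}
\item faulty, with $y_{k+1}=y_k+\delta_k$ and $t_{k+1}\le\gamma t_k/(1+t_k)$;
\item exact with $t_k<1/\Theta$, where $y_{k+1}=y_k-\delta_k$ and $t_{k+1}\le2\gamma t_k$;
\item exact with $t_k\ge1/\Theta$, where $y_{k+1}=y_k$ and $t_{k+1}=t_k/\gamma$.
\end{itemize}
It follows that $y_k>0$ and $t_k\le\gamma$ for all $k$.

Put $Z_k=y_k+c_\gamma\delta_k$. If $\omega(x_k)\to0$, then by \eqref{implies} $Z_k\to0$, and the cap $\delta_{\max}$ is inactive from some index $j$ on. It is thus enough to fix $j$, continue the above recursion from $(y_j,\delta_j)$ without the cap, and show that $Z_k\to0$ has probability zero. The bounds on $t_k$ remain valid for this recursion. By \eqref{cgamma}, it satisfies the identity
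\[
\frac{Z_{k+1}-Z_k}{Z_k}=\Big(2\xi_k-\frac1{\gamma+1}\Big)\frac{t_k}{1+c_\gamma t_k}.
\]
The right side lies in $[\gamma^{-1}-1,\,2/c_\gamma]$ and has modulus at most $2t_k$. On this interval $\log(1+v)\ge v-Cv^2$ for a constant $C$. Since $2p>1/(\gamma+1)$ and $t_k^2\le\gamma t_k^r$, there are $C_1,C_2>0$, independent of $\Theta$, with
\[
E(\log Z_{k+1}-\log Z_k\mid\F_k)\ge C_1t_k-C_2t_k^r .
\]

Let $C_3=C_2/(1-m(r))$ and $\Gamma_k=\log Z_k-C_3t_k^r$. If $t_k\ge1/\Theta$, then $E(t_{k+1}^r\mid\F_k)\le m(r)t_k^r$, so the conditional drift of $\Gamma_k$ is nonnegative. If $t_k<1/\Theta$, the drift is at least
\[
C_1t_k-\big(C_2+C_3(2\gamma)^r\big)t_k^r,
\]
which is nonnegative for large $\Theta$ because $r>1$. So $\Gamma_k$ is a submartingale with bounded increments. Almost surely such a process either has a finite limit or has limit superior $+\infty$ \cite[Theorem 4.1]{BSV}. Both alternatives exclude $Z_k\to0$.

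b) \emph{The case $p>1/(\gamma^2+1)$.} We may assume $p\le1$, and we take $p_k=p$. Fix $r\in(1,2)$ with $m(r)>1$. Let $h$ be given by Lemma \ref{slope} for $\epsilon_k=(k+1)^{-1/r}$. Put $f(y,z)=y^2/2+h(z)$ and $x_0=0$.

Only successful exact iterations change $z$, and they add $\delta_k|h'(z_k)|/\omega(x_k)\le\frac12|h'(z_k)|$ to it. Unsuccessful iterations have $\Theta\delta_k\ge\omega(x_k)\ge|h'(z_k)|$. Lemma \ref{slope} therefore gives $\delta_k^r\ge c/(k+1)$ for a constant $c>0$.

Fix $j$, and let $\tau$ be the first $k\ge j$ with $\gamma\delta_k>\delta_{\max}$. For $k\ge j$, on the event $\{\tau>k\}$,
\[
E(\delta_{k+1}^r\mid\F_k)\ge m(r)\delta_k^r\ge\delta_k^r+\frac{c\,(m(r)-1)}{k+1}.
\]
Hence, for every $K>j$,
\[
\delta_{\max}^r\ge E\big(\delta_{\min\{K,\tau\}}^r\big)\ge c\,(m(r)-1)\,P(\tau=\infty)\sum_{k=j}^{K-1}\frac1{k+1}.
\]
So $\tau<\infty$ almost surely. As $j$ is arbitrary, $\delta_k>\delta_{\max}/\gamma$ infinitely often almost surely, and \eqref{implies} completes the proof.
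\end{proof}

\section{Conclusion}

The reliability that SMOP needs from its models depends on how the step is chosen. If only the decrease \eqref{cauchy} is imposed, the exact condition for $q\ge2$ is square summability of the failure probabilities. For monotone probabilities the multi-gradient step does no better in the worst case. With the proximal step and a large enough $\Theta$, any constant failure probability below $p^*$ is tolerated, and this is the same threshold as for a single objective. Neither convergence theorem needs independent models or bounded iterates.

We have not settled the boundary case $p=p^*$, or the threshold for the multi-gradient step when the iterates are assumed bounded. The value of $\Theta$ required in Theorem \ref{mainB} is conservative, and the practical performance of the proximal step remains to be tested.

\end{document}
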